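# On Global Maximum of a Strongly Convex Terminal Functional: Polynomial Bounds Independent of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth strongly convex terminal functional is maximized for a state-linear system with $r$ inputs, given bounds on the state matrix and on the variation of the normalized input matrix. We prove that a global maximum can be found to accuracy $\varepsilon$ from a number of linearized Pontryagin problems that is polynomial in $1/\varepsilon$ and independent of the state dimension. For fixed $r$ and fixed bounds, the best possible exponent has order $\kappa^{1/3}$ when the condition number $\kappa$ of the functional is large. Polynomial bounds are also proved for time-invariant systems with a convex constraint on a fixed number of linear terminal outputs, and for nonlinear systems with additive control under a curvature condition on the Hamiltonian.

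**Key words:** Convex maximization, Pontryagin's principle, global optimality conditions, determining parameters, oracle complexity.

## 1. Introduction

Let $g$ be a differentiable convex function, and let $\bar z\in D$ satisfy $g(\bar z)>\inf g$. Strekalovsky [1] showed that $\bar z$ maximizes $g$ on $D$ if and only if

$$\langle g'(y),x-y\rangle\le 0\qquad \forall x\in D,\quad \forall y:\ g(y)=g(\bar z). \tag{E.1}$$

When $D$ is the reachable set of a linear system, each $y$ gives a linearized problem, which Pontryagin's principle solves. The aim was a global test that keeps the numerical advantages of that principle over dynamic programming. However, in $R^n$ the level surface has dimension $n-1$. The value of the approach therefore depends on how many linearized problems are really needed.

Global search methods based on such conditions were developed in [2, 3]. The general guarantees known to us are either exponential in $n$ or superpolynomial in $1/\varepsilon$. Approximating a convex body by a polytope can require order $\varepsilon^{-(n-1)/2}$ facets [4], and the description of reachable sets in [5] uses the whole sphere of adjoint vectors. The cutting-plane bound in [6] is $O(\varepsilon^{-d/2})$, where $d$ counts the directions in which $g$ is curved, so $d=n$ for strongly convex $g$. The bounds of Houska and Chachuat [7] are independent of the number of variables, but grow faster than any power of $1/\varepsilon$.

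We obtain bounds that are both polynomial in $1/\varepsilon$ and independent of $n$. Throughout the control problems, $g$ is strongly convex with Lipschitz gradient and has condition number $\kappa$. The functional $|x|^2$, used in all the control examples of [1], has $\kappa=1$.

First, we prove a reduction theorem in Hilbert space. It gives conditions under which every global maximum is recovered, at a geometric rate, from $d$ of its coordinates.

Second, we treat state-linear systems with $r$ inputs, an arbitrary compact control set, and a bound $a$ on the coefficients, specified in (7). The number of calls needed for accuracy $\varepsilon$ is at most $\varepsilon^{-C\kappa^{1/3}}$. For large $\kappa$ and $\varepsilon\le\kappa^{-3}$, every deterministic method needs at least $\varepsilon^{-c\kappa^{1/3}}$ calls in the worst case. Here $c$ and $C$ depend only on $r$ and $a$. Without strong convexity no polynomial bound independent of $n$ exists.

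Third, we allow a convex constraint on $k$ linear terminal outputs. For time-invariant systems a polynomial bound survives, with no constraint qualification. For time-varying systems it fails already when $k=1$.

Finally, we treat nonlinear systems with additive control and convex velocity sets. A one-sided curvature condition on the Hamiltonian is required, which holds on sufficiently short horizons.

The main observation is that global optimality forces quadratic growth of the *linearized* problem in the $L^1$ norm of the control, with a constant independent of $n$. Such growth is a standard hypothesis in the stability theory of bang-bang controls [8]. In [9] it is obtained for elliptic problems under a large volume constraint and used to prove convergence to local optima.

Our iteration is the method of successive approximations [10] with some coordinates held fixed, an idea taken from the theory of determining modes [11]. The role of the directions along which $D$ decomposes resembles that of edge directions in fixed-dimensional convex combinatorial optimization [12].

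A *call* means one evaluation of $g$, one evaluation of $g'$, or the exact solution of one linearized problem. Our bounds count calls. They do not include the preparation of subspaces and nets, which requires no evaluation of $g$. We always take $0<\varepsilon\le1/2$. The letter $C$ denotes absolute constants, and $C(\cdot)$ denotes constants depending only on the listed quantities.

## 2. The Maximization Problem in Hilbert Space

Let $D$ be a nonempty compact subset of a real separable Hilbert space $X$. Fix $x_0\in D$ and a positive number $R\ge\operatorname{diam}D$. We study

$$g(x)\to\max,\qquad x\in D. \tag{1}$$

For $q\in X$, let $x(q)$ denote any solution of the linearized problem $\langle q,x\rangle\to\max$, $x\in D$. Our main assumption is that, for some $\mu>0$ and all $x,y$,

$$g(x)\ge g(y)+\langle g'(y),x-y\rangle+\frac\mu2|x-y|^2,\qquad |g'(x)-g'(y)|\le L|x-y|. \tag{H}$$

Put $\kappa=L/\mu$. A point $x\in D$ is an *$\varepsilon$-solution* if $g(x)\ge\max_Dg-\varepsilon\mu R^2$. If $D$ is convex and $R=\operatorname{diam}D$, then $\max_Dg-\min_Dg\ge\mu R^2/8$. In that case the error relative to the range of $g$ is at most $8\varepsilon$.

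For a closed convex symmetric subset $K$ of the unit ball, let $\|\cdot\|_K$ be its gauge and $h_K$ its support function. Thus $h_K(v)\le|v|\le\|v\|_K$. For a finite-dimensional subspace $W$, put

$$\omega(W)=\sup_{v\in K}\operatorname{dist}(v,W).$$

At a solution $z$ of (1), with $p=g'(z)$, consider the growth condition

$$\Gamma(x):=\langle p,z-x\rangle\ge\gamma\|x-z\|_K^2\qquad\forall x\in D, \tag{G}$$

where $\gamma>0$.

Let $\mathcal C\subset X$ be a union of lines through the origin. We call $D$ *$\mathcal C$-decomposable* if, for all $z,x\in D$, there are a probability space $(\Omega,P)$ and an integrable map $c:\Omega\to\mathcal C$ such that

$$x-z=\int_\Omega c\,dP,\qquad z+\int_Ec\,dP\in D\quad\text{for every measurable }E\subset\Omega. \tag{2}$$

In this situation $K$ denotes the closed convex hull of $\{c\in\mathcal C:|c|\le1\}$.

**LEMMA 1.** *Let* (H) *hold and let $D$ be $\mathcal C$-decomposable. Suppose that $\omega(W_0)\le\sqrt3/2$ for a nonzero subspace $W_0$ of dimension at most $m$. Then every solution $z$ of* (1) *satisfies* (G) *with $\gamma=\mu/(8\pi m)$. Moreover, $\|x-z\|_K\le\sqrt{2\pi m}\,R$ for all $x\in D$.*

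*Proof.* Take the representation (2). The projection of any $c\in\mathcal C$ onto $W_0$ has length at least $|c|/2$. For $v\in W_0$, the mean of $|\langle\theta,v\rangle|$ over unit vectors $\theta\in W_0$ is at least $\sqrt{2/(\pi m)}\,|v|$, as one sees by writing a standard Gaussian vector in polar form. Hence some unit vector $\theta$ satisfies

$$\int|c|\,dP\le\sqrt{2\pi m}\int|\langle\theta,c\rangle|\,dP.$$

Let $E=\{\langle\theta,c\rangle\ge0\}$, and put

$$x_+=z+\int_Ec\,dP,\qquad x_-=z+\int_{\Omega\setminus E}c\,dP.$$

Both points lie in $D$, and $\langle\theta,x_+-x_-\rangle=\int|\langle\theta,c\rangle|\,dP$. Therefore

$$\|x-z\|_K\le\int|c|\,dP\le\sqrt{2\pi m}\,|x_+-x_-|.$$

This proves the last assertion.

Since $g(x_\pm)\le g(z)$, assumption (H) gives $\Gamma(x_\pm)\ge\frac\mu2|x_\pm-z|^2$. Consequently,

$$\Gamma(x)=\Gamma(x_+)+\Gamma(x_-)\ge\frac\mu4|x_+-x_-|^2\ge\frac{\mu}{8\pi m}\|x-z\|_K^2.\qquad\square$$

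**LEMMA 2.** *If* (G) *holds, then for every $q\in X$,*

$$\|x(q)-z\|_K\le\frac{h_K(q-p)}\gamma,\qquad \Gamma(x(q))\le\frac{h_K(q-p)^2}\gamma.$$

*Proof.* For $x=x(q)$ we have $\langle q,x-z\rangle\ge0$. Both estimates follow from

$$\gamma\|x-z\|_K^2\le\Gamma(x)\le\langle q-p,x-z\rangle\le h_K(q-p)\|x-z\|_K.\qquad\square$$

Let $\Pi$ be the orthogonal projection onto a subspace $W$ of dimension $d$. For each parameter $\eta\in W$, define

$$y_0=x_0,\qquad x_{j+1}=x(g'(y_j)),\qquad y_{j+1}=\eta+(I-\Pi)x_{j+1}. \tag{3}$$

**THEOREM 1.** *Let $g$ be Gâteaux differentiable, not necessarily convex. Let a solution $z$ of* (1) *satisfy* (G) *and $|g'(y)-g'(z)|\le L|y-z|$ for all $y\in X$. Suppose that $\omega(W)\le\gamma/(2L)$. Put*

$$\rho_j=2|\eta-\Pi z|+2^{-j}R,\qquad M=\frac{L^2}{\gamma}+\frac{L^3}{2\gamma^2}.$$

*Then*

$$|y_j-z|\le\rho_j,\qquad |x_{j+1}-z|\le\frac L\gamma\rho_j,\qquad g(z)-g(x_{j+1})\le M\rho_j^2. \tag{4}$$

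*For $0<\delta<1$ there is a set of at most $(1+6/\delta)^d$ parameters, independent of $z$, one of which gives $\rho_j\le\delta R$ at step $j=\lceil\log_2(3/\delta)\rceil$.*

*Proof.* By Lemma 2,

$$\|x_{j+1}-z\|_K\le\frac L\gamma|y_j-z|,\qquad \Gamma(x_{j+1})\le\frac{L^2}\gamma|y_j-z|^2.$$

Since $|(I-\Pi)v|\le\omega(W)\|v\|_K$, it follows that

$$|y_{j+1}-z|\le|\eta-\Pi z|+\tfrac12|y_j-z|.$$

Induction gives the first two estimates in (4). Integration along the segment from $z$ to $x$ gives $g(z)-g(x)\le\Gamma(x)+\frac L2|x-z|^2$, and hence the third.

Finally, $\Pi z$ lies in the ball of radius $R$ about $\Pi x_0$ in $W$. This ball has a $(\delta R/3)$-net with at most $(1+6/\delta)^d$ points. Take this net as the set of parameters. $\square$

**COROLLARY.** *Under the assumptions of Lemma 1, let $W$ have dimension at most $d$ and satisfy*

$$\omega(W)\le\frac1{16\pi m\kappa}. \tag{5}$$

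*Then the following statements hold.*

(a) *For every solution $z$ of* (1), *the sequence* (3) *with $\eta=\Pi z$ satisfies $|x_{j+1}-z|\le8\pi m\kappa\,2^{-j}R$.*

(b) *An $\varepsilon$-solution can be found with at most $C(d,m,\kappa)\,\varepsilon^{-d/2}\log(1/\varepsilon)$ calls.*

(c) *Let $\bar z\in D$ and $g(\bar z)>\inf_Xg$. The gradients computed in* (b) *determine at most $C(d,m,\kappa)\varepsilon^{-d/2}$ points $y$ on the surface $g(y)=g(\bar z)$ such that, if the inequality* (E.1) *holds at these points, then $\bar z$ is an $\varepsilon$-solution.*

*Proof.* Statement (a) follows from (4). For (b), take $\delta^2=\varepsilon\mu/M$, run (3) for every parameter in the net, and keep the best final point. The ratio $M/\mu$ depends only on $m$ and $\kappa$.

For (c), associate with each nonzero final gradient $q=g'(y_j)$ the maximizer $\hat y$ of $\langle q,\cdot\rangle$ on $\{g\le g(\bar z)\}$. Then $g(\hat y)=g(\bar z)$, and $g'(\hat y)$ is a positive multiple of $q$.

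Take the parameter for which $|y_j-z|\le\delta R$. If $q\ne0$, condition (E.1) at $\hat y$ gives $\langle q,z\rangle\le\langle q,\hat y\rangle$. By convexity,

$$g(y_j)+\langle q,z-y_j\rangle\le g(\bar z).$$

This also holds if $q=0$, since $y_j$ then minimizes $g$. Thus $g(z)\le g(\bar z)+\frac L2\delta^2R^2\le g(\bar z)+\varepsilon\mu R^2$, because $M\ge L/2$. $\square$

NOTES. (1) Condition (5) does not contain $\varepsilon$. The subspace has to approximate the directions in $\mathcal C$ only up to a fixed angle, and yet the recovery in (a) is exact. The set $D$ may have full dimension.

(2) Statement (c) is a finite form of (E.1). A violation at any of its points yields a feasible point better than $\bar z$.

Nets in place of subspaces give a second method, which will attain the optimal exponent.

**THEOREM 2.** *Under the assumptions of Lemma 1, put $\theta=(16\pi m\kappa)^{-1/2}$. Let $\mathcal A$ be a finite $\theta$-net of $K$ in the norm $|\cdot|$, and let $\mathcal B$ be a finite $\theta$-net of the unit ball in the seminorm $h_K$. Then an $\varepsilon$-solution can be found with at most $\varepsilon^{-\log_2(6|\mathcal A||\mathcal B|)}$ calls.*

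*Proof.* Put $s_j=2^{-j}\sqrt{2\pi m}\,R$ and $X_0=\{x_0\}$, and define

$$X_{j+1}=\bigl\{x\bigl(g'(v+s_j\alpha)+L\theta s_j\beta\bigr):\ v\in X_j,\ \alpha\in\mathcal A,\ \beta\in\mathcal B\bigr\}.$$

Fix a solution $z$. We claim that some $v\in X_j$ satisfies $\|v-z\|_K\le s_j$. For $j=0$ this is Lemma 1.

Given such a $v$, choose $\alpha$ with $|v+s_j\alpha-z|\le\theta s_j$. Then $|p-g'(v+s_j\alpha)|\le L\theta s_j$. Hence, for some $\beta$, the vector $q=g'(v+s_j\alpha)+L\theta s_j\beta$ satisfies

$$h_K(q-p)\le L\theta^2s_j=\gamma s_{j+1}.$$

Lemma 2 proves the claim for $j+1$. Together with convexity it also gives

$$g(z)-g(x(q))\le\Gamma(x(q))\le\gamma s_{j+1}^2\le4^{-(j+1)}\mu R^2.$$

So $X_J$ contains an $\varepsilon$-solution for $J=\lceil\log_4(1/\varepsilon)\rceil\le\log_2(1/\varepsilon)$. At most $(2|\mathcal A||\mathcal B|)^J$ points are generated, and each costs at most three calls. $\square$

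## 3. Control of the Linear and Semi-Linear Systems

We scale time to $T=[0,1]$ and consider

$$g(x(1))\to\max,\qquad \dot x=A(t)x+B(t)f(u(t),t),\qquad x(0)=x^0\in R^n. \tag{6}$$

Controls are measurable and take values in a compact set $U$ of any finite dimension. The function $f:U\times T\to R^r$ is bounded, continuous in $u$ and measurable in $t$. An additive forcing term would only translate the reachable set, so we omit it. With operator norms, we assume that for some $a>0$,

$$B(t)^*B(t)=I_r,\qquad \int_T\|A(t)\|\,dt+\operatorname{Var}_TB\le a. \tag{7}$$

A constant input matrix of rank $r$ is normalized in this way by moving a factor into $f$.

The reachable set $D$ at time $1$ is convex and compact by Lyapunov's theorem. A linearized problem is solved by integrating $\dot\psi=-A^*\psi$, $\psi(1)=q$, and maximizing $\langle\psi(t),B(t)f(u,t)\rangle$ over $u\in U$ for almost every $t$.

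Let $\Phi$ be the transition matrix and put $G(t)=\Phi(1,t)B(t)$. From (7),

$$e^{-a}|v|\le|G(t)v|\le e^a|v|,\qquad \operatorname{Var}_TG\le ae^a. \tag{8}$$

Put $\mathcal C=\{G(t)v:t\in T,\ v\in R^r\}$. If controls $w,u$ lead to $z,x$, then (2) holds with

$$c(t)=G(t)\bigl[f(u(t),t)-f(w(t),t)\bigr].$$

Indeed, the control equal to $u$ on $E$ and to $w$ elsewhere is admissible. Thus $D$ is $\mathcal C$-decomposable.

**THEOREM 3.** *Let* (H) *and* (7) *hold. Then statements* (a)–(c) *of the Corollary hold for problem* (6) *with $m\le C(r,a)$ and $d\le C(r,a)\kappa$.*

*If $A$ and $B$ are constant, one may take $W=\operatorname{range}[B,AB,\dots,A^{l-1}B]$ with*

$$d=rl\le Cr\bigl(1+a+\log(r\kappa)\bigr).$$

*Proof.* Divide $T$ into at most $l$ sets according to the value of $\operatorname{Var}_{[0,t]}G$, so that $\|G(t)-G(s)\|\le ae^a/l$ on each set. Choose a point $t_i$ in each set, and let $W_l$ be the sum of the ranges of the $G(t_i)$. By (8),

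$$\dim W_l\le rl,\qquad \omega(W_l)\le ae^{2a}/l.$$

We may therefore take $m=r\lceil2ae^{2a}\rceil$. Then (5) holds for some $l\le C(r,a)\kappa$.

For constant matrices, let $W_l$ be the range of $[B,\dots,A^{l-1}B]$. Truncating the exponential series and using (8) gives

$$\omega(W_l)\le e^{2a}a^l/l!\le e^{4a}2^{-l}.$$

Hence we may take $m\le r(6a+2)$, and (5) holds for some $l\le C(1+a+\log(r\kappa))$. $\square$

EXAMPLE 1. Replace the double integrator in [1, Example 2] by a chain of any length $n\ge8$:

$$|x(2)|^2\to\max,\qquad \dot x_i=x_{i+1}\ (i<n),\qquad \dot x_n=u,\qquad |u|\le1,\qquad t\in[0,2].$$

The initial state is arbitrary. With coordinates in reverse order, $\mathcal C$ consists of the multiples of $(s^j/j!)_{0\le j<n}$, where $0\le s\le2$.

The relative distance from this vector to the span of the first $l$ coordinates is largest at $s=2$. There its squared norm lies between $10.7$ and $11.4$. The terms with $j<2$ contribute $5$, so we may take $m=2$. The terms with $j\ge7$ contribute less than $7\cdot10^{-4}$, so $l=7$ gives $\omega<0.0081<1/(32\pi)$.

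Thus, for every $n$, seven coordinates determine a globally optimal terminal state, and $O(\varepsilon^{-7/2}\log(1/\varepsilon))$ calls suffice.

We now find the optimal exponent for the class (7). Let $N(\varepsilon)$ be the least number with the following property. For every $n$, every system satisfying (7) with at most $r$ inputs, and all given $\mu$, $L=\kappa\mu$ and $R\ge\operatorname{diam}D$, some deterministic method finds an $\varepsilon$-solution for every $g$ satisfying (H) in at most $N(\varepsilon)$ calls. The method knows the system completely, but learns $g$ only through calls.

**THEOREM 4.** *For $r\ge1$ and $a>0$ there are positive constants $c_0,C_0,\kappa_0$, depending only on $r$ and $a$, such that*

$$N(\varepsilon)\le\varepsilon^{-C_0\kappa^{1/3}}\qquad(\kappa\ge1),$$

$$N(\varepsilon)\ge\varepsilon^{-c_0\kappa^{1/3}}\qquad(\kappa\ge\kappa_0,\ \varepsilon\le\kappa^{-3}).$$

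*Proof.* (1) *Upper bound.* Let $\mathcal N(S,\rho)$ be the least number of Euclidean balls of radius $\rho$ covering $S$. We use two known theorems, both with constants independent of the dimension.

* *Entropy of convex hulls* [13, 14]. Suppose $S$ lies in the unit ball of a Hilbert space and $\mathcal N(S,\rho)\le C_1/\rho$ for $0<\rho<1$. Then $\log\mathcal N(\overline{\operatorname{co}}\,S,\rho)\le C(C_1)\rho^{-2/3}$.
* *Duality of entropy* [15]. There are absolute constants $c_2,C_2>0$ such that, for every symmetric convex body $K\subset R^n$ and every $\rho>0$, the unit ball has a $\rho$-net in $h_K$ with at most $\mathcal N(K,c_2\rho)^{C_2}$ points.

If $K$ has empty interior, the second theorem is applied in its linear span.

Let $S=\{\pm e^{-a}G(t)e_i:t\in T,\ i\le r\}$, where the $e_i$ are the coordinate vectors of $R^r$. By (8), this set lies in the unit ball and consists of $2r$ curves of variation at most $a$. Hence $\mathcal N(S,\rho)\le2r(a+1)/\rho$ for $\rho<1$. Also by (8), $K\subset\sqrt r\,e^{2a}\,\overline{\operatorname{co}}\,S$.

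The nets in Theorem 2 can therefore be chosen with

$$\log|\mathcal A|+\log|\mathcal B|\le C(r,a)\theta^{-2/3}\le C(r,a)\kappa^{1/3}.$$

This proves the upper bound.

(2) *A torus of global maxima.* Put $a_1=\min(a,1)$. For an integer $d\ge1$, set

$$h=\frac{a_1}{8d},\qquad \varrho=\frac{2h}{\pi d}=\frac{a_1}{4\pi d^2}.$$

Write the state as $x=(\xi,x')$, where $\xi$ is a scalar and $x'=(x^{(1)},\dots,x^{(d)})$ consists of $d$ planar components. Consider

$$\dot x=B(t)u,\qquad x(0)=0,\qquad |u|\le1. \tag{9}$$

Divide $T$ into $d$ equal intervals. On the $i$th interval, let $B(t)$ have first coordinate $\sqrt{1-h^2}$, let its $i$th planar component be $h(\cos2\pi dt,\sin2\pi dt)$, and let its other components vanish. Then $|B(t)|=1$ and $\operatorname{Var}B\le dh(2\pi+\sqrt2)\le a$. We may take $R=2$.

Let $m_i\in[-1,1]$ be the mean of $u$ on the $i$th interval. For fixed $m_i$, the projection of $x^{(i)}$ onto a given direction is largest when $u=1$ on an arc centered at that direction and $u=-1$ elsewhere. It follows that

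$$|x^{(i)}|^2\le\varrho^2\cos^2(\pi m_i/2)\le\varrho^2(1-m_i^2).$$

Also $\xi^2\le d^{-1}\sum_im_i^2$. Using half-circle arcs, we reach every point of the torus $\{\xi=0,\ |x^{(i)}|=\varrho\ \forall i\}$.

Now take $\kappa$ large and put

$$\lambda=\frac{\kappa-1}2,\qquad d=\left\lfloor\left(\frac{\lambda a_1^2}{16\pi^2}\right)^{1/3}\right\rfloor,\qquad g_0(x)=\xi^2+\lambda|x'|^2.$$

Then $\lambda\varrho^2\ge1/d$. The preceding estimates show that $g_0\le g_*:=\lambda d\varrho^2$ on $D$, with equality on the torus.

(3) *Lower bound.* We hide a small bump on the torus, as in the classical argument of [16]. Put $s=6\sqrt\varepsilon$. For a point $(0,\zeta)$ of the torus, define

$$g_\zeta(x)=g_0(x)+\frac{s^2}8\left(1-\frac{|x'-\zeta|^2}{s^2}\right)_+^2. \tag{10}$$

The added term has a $1$-Lipschitz gradient. Thus $g_0$ and $g_\zeta$ satisfy (H) with $\mu=1$ and $L=\kappa$. Since $s^2/8>4\varepsilon$, every $\varepsilon$-solution for $g_\zeta$ has value greater than $g_*$. It therefore lies in the region $|x'-\zeta|<s$.

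If $s\le\varrho$, each circle contains $\lfloor2\varrho/s\rfloor\ge\varrho/s$ points at mutual distances at least $2s$. This gives at least $(\varrho/s)^d$ disjoint regions.

Run a method on $g_0$. If its evaluation points and its output all miss one of these regions, it behaves identically on the corresponding $g_\zeta$ and fails. Hence it needs at least

$$\left(\frac{a_1}{24\pi d^2\sqrt\varepsilon}\right)^d-1 \tag{11}$$

calls. This bound is trivial when $s>\varrho$.

For $\varepsilon\le\kappa^{-3}$ we have $d^2\le\varepsilon^{-2/9}$. If $\kappa_0$ is large enough, the base in (11) is then at least $2\varepsilon^{-1/4}$. So $N(\varepsilon)\ge\varepsilon^{-d/4}$, as required. $\square$

NOTE. Strong convexity cannot be replaced by convexity. For system (9), the function $g_0=|x'|^2$ is maximal on the torus for every $d$. The corresponding functions (10) are convex and have $3$-Lipschitz gradients. Taking $d=\lfloor(a_1/48\pi)^{1/2}\varepsilon^{-1/4}\rfloor$ in (11) shows that absolute accuracy $4\varepsilon$ can require $2^d-1$ calls.

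## 4. Maximization in the Time-Invariant System with Terminal Constraints

Let $A$ and $B$ in (6) be constant, with $\|A\|\le a$ and $a\ge1$. The function $f$ may still depend on $t$. Add the constraint

$$\Lambda x(1)\in Z, \tag{12}$$

where $\Lambda:R^n\to R^k$ is linear and $Z$ is closed and convex. The constraint in [1, Example 3] has this form with $k=1$.

Let $D$ be the set of feasible terminal states, assumed nonempty. The linearized problems are now convex problems with the constraint (12), as in [1, Section 4].

Pasting two feasible controls may violate (12). We therefore use the larger set of directions

$$\mathcal C_k=\Bigl\{\sum_{i=0}^ke^{s_iA}Bv_i:\ s_i\in[0,1],\ v_i\in R^r\Bigr\}.$$

The next lemma is a continuous version of the decomposition into elementary vectors [17].

**LEMMA 3.** *The set $D$ is $\mathcal C_k$-decomposable.*

*Proof.* Let controls $w,u$ lead to $z,x\in D$. The function

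$$\xi(t)=e^{(1-t)A}B\bigl[f(u(t),t)-f(w(t),t)\bigr]$$

takes values in a compact set $Y\subset\mathcal C_0$. Its distribution $\nu_0$ belongs to the set $\mathcal M$ of probability measures $\nu$ on $Y$ satisfying $\Lambda\int y\,d\nu=\Lambda(x-z)$. This set is convex, and it is compact and metrizable in the weak topology.

Each extreme point of $\mathcal M$ is supported on at most $k+1$ points. Otherwise there are $k+2$ disjoint sets of positive mass, and their masses can be perturbed in two opposite directions while preserving the $k+1$ linear constraints.

By Choquet's theorem [18], $\nu_0=\int\nu\,dP(\nu)$ for a probability measure $P$ on the extreme points. Put $c(\nu)=\int y\,d\nu\in\mathcal C_k$. Then $\int c\,dP=x-z$.

For measurable $E$, the measure $\int_E\nu\,dP$ is dominated by $\nu_0$. Let $\vartheta:Y\to[0,1]$ be its density. Then

$$z+\int_Ec\,dP=z+\int_T\vartheta(\xi(t))\,\xi(t)\,dt.$$

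By Lyapunov's theorem, the last integral equals the integral of $\xi$ over a measurable subset of $T$. The point is therefore reachable. Its image under $\Lambda$ is $\Lambda z+P(E)\Lambda(x-z)$, which belongs to $Z$. $\square$

The terms of a vector in $\mathcal C_k$ may almost cancel, so truncating the exponential series no longer gives a small relative error. The following lemma overcomes this difficulty. Put

$$\sigma=(k+1)^r+ra.$$

**LEMMA 4.** *For every $\omega\in(0,1)$ there is a subspace $W\subset R^n$, depending only on $A,B,k,\omega$, such that*

$$\dim W\le Cr\bigl(\sigma+\log(1/\omega)\bigr),\qquad \operatorname{dist}(c,W)\le\omega|c|\quad\forall c\in\mathcal C_k.$$

*Proof.* For functions of a complex variable $\lambda$, let $\|\cdot\|$ denote the maximum norm on $|\lambda|\le3a$.

(1) *Scalar exponential sums.* Let $\Delta(\lambda)=\sum_{j=1}^J\alpha_je^{s_j\lambda}$ be a nonzero function, with distinct $s_j\in[0,r]$ and $J\le(k+1)^r$. We claim that $\Delta$ has $N\le C\sigma$ zeros in $|\lambda|\le6a$, counted with multiplicity, and that for some $\rho\in[2a,3a]$,

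$$|\Delta(\lambda)|\ge e^{-C\sigma}\|\Delta\|\qquad\text{when }|\lambda|=\rho. \tag{13}$$

Normalize so that $\|\Delta\|=|\Delta(\lambda_0)|=1$, where $|\lambda_0|\le3a$. We first derive a growth estimate of Tijdeman's type [19]. Newton interpolation of $s\mapsto e^{s\lambda}$ at $s_1,\dots,s_J$ gives

$$\Delta(\lambda)=\sum_{j=0}^{J-1}E_j(\lambda)\Bigl[\prod_{i=1}^j\Bigl(\frac d{d\lambda}-s_i\Bigr)\Delta\Bigr](0),$$

where the divided differences satisfy $|E_j(\lambda)|\le|\lambda|^je^{r|\lambda|}/j!$. By Cauchy's inequalities, the factor in brackets has modulus at most

$$\sum_{l=0}^j\binom jl r^{j-l}\,l!\,(3a)^{-l}\le j!\,(3a)^{-j}e^{3ra}.$$

Consequently, $|\Delta|\le6^Je^{21ra}\le e^{21\sigma}$ on $|\lambda|\le18a$.

The zeros $\lambda_1,\dots,\lambda_N$ in $|\lambda|\le6a$ lie within distance $9a$ of $\lambda_0$. Jensen's formula on the disc of radius $15a$ about $\lambda_0$ gives $(5/3)^N\le e^{21\sigma}$. Hence $N\le C\sigma$.

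Put $\Theta(\lambda)=\prod_{j=1}^N\bigl((\lambda-\lambda_j)/a\bigr)$ and $\Psi=\Delta/\Theta$. Since $|\Theta|\ge1$ on $|\lambda|=18a$, the maximum principle gives $|\Psi|\le e^{21\sigma}$ inside that circle. Also $|\Psi(\lambda_0)|\ge9^{-N}$.

Thus $21\sigma-\log|\Psi|$ is nonnegative and harmonic on $|\lambda|<6a$, and it is at most $C\sigma$ at $\lambda_0$. Harnack's inequality gives $|\Psi|\ge e^{-C\sigma}$ on $|\lambda|\le3a$.

By Chebyshev's theorem, a monic real polynomial of degree $N$ attains modulus at least $4^{-N}$ on every interval of length one. Choose $\rho\in[2a,3a]$ with $\prod_j\bigl(\bigl|\rho-|\lambda_j|\bigr|/a\bigr)\ge4^{-N}$. Then $|\Theta|\ge4^{-N}$ on $|\lambda|=\rho$, which proves (13).

(2) *Choice of a basis.* For a function $\varphi(\lambda)=\sum_j\varphi_j\lambda^j$ with values in $\mathbb C^r$, holomorphic on $|\lambda|<2a$, put

$$\varphi[A]=\sum_jA^jB\varphi_j.$$

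For scalar holomorphic $\chi$ we have $(\chi\varphi)[A]=\chi(A)\,\varphi[A]$. Let $\mathcal E$ consist of the functions $\sum_{i=0}^ke^{s_i\lambda}v_i$ with $s_i\in[0,1]$ and $v_i\in R^r$. Then $\mathcal C_k=\{\varphi[A]:\varphi\in\mathcal E\}$.

Fix $\tau>0$ and put

$$\mathcal E_\tau=\{\varphi\in\mathcal E:\ |\varphi[A]|+\tau\|\varphi\|\le1\}.$$

The supremum of $\|\det(\varphi^1,\dots,\varphi^r)\|$ over $\varphi^i\in\mathcal E_\tau$ is positive and at most $\tau^{-r}$. Choose $\varphi^1,\dots,\varphi^r$ whose determinant $\Delta$ attains at least half of it. By multilinearity, $\Delta$ is a sum of the kind considered in step (1).

For any $\varphi\in\mathcal E_\tau$, Cramer's rule gives

$$\varphi=\sum_i\chi_i\varphi^i,\qquad \chi_i=\Delta_i/\Delta,\qquad \|\Delta_i\|\le2\|\Delta\|.$$

By (13), $|\chi_i|\le2e^{C\sigma}$ on $|\lambda|=\rho$.

(3) *Construction of the subspace.* Write $\chi_i=\chi_i^++\chi_i^-$, where $\chi_i^-$ is the sum of the principal parts at the poles inside $|\lambda|=\rho$. The integral of $\chi_i^-\lambda^{-j-1}$ over this circle vanishes for $j\ge0$. Hence the $j$th Taylor coefficient of $\chi_i^+$ has modulus at most $2e^{C\sigma}\rho^{-j}$.

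All the $\chi_i^-$ belong to a fixed space $\mathcal R$ of rational functions, determined by the zeros of $\Delta$, with $\dim\mathcal R\le N$. Let $\mathcal H$ consist of those members of $\sum_i\mathcal R\varphi^i$ that are holomorphic on $|\lambda|<\rho$. Then $\dim\mathcal H\le rN$, and

$$\varphi-\sum_i\chi_i^+\varphi^i=\sum_i\chi_i^-\varphi^i\in\mathcal H.$$

Define the complex subspace

$$W'=\{\phi[A]:\phi\in\mathcal H\}+\operatorname{span}\{A^j\varphi^i[A]:\ i\le r,\ 0\le j<l\}.$$

Since $|\varphi^i[A]|\le1$ and $a/\rho\le1/2$, truncating the series for $\chi_i^+(A)$ gives

$$\operatorname{dist}(\varphi[A],W')\le4re^{C\sigma}2^{-l}.$$

This is at most $\omega$ for some $l\le C(\sigma+\log(1/\omega))$.

Let $W_\tau$ consist of the real parts of the vectors in $W'$. It has dimension at most $2r(N+l)$. Since $\varphi[A]$ is real, homogeneity gives

$$\operatorname{dist}(\varphi[A],W_\tau)\le\omega\bigl(|\varphi[A]|+\tau\|\varphi\|\bigr)\qquad\forall\varphi\in\mathcal E.$$

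Let $\tau\to0$ along a sequence for which the orthogonal projections onto $W_\tau$ converge. The limiting subspace has the required properties. $\square$

**THEOREM 5.** *Let* (H) *hold, let $A,B$ be constant with $\|A\|\le a$ and $a\ge1$, and let problem* (6), (12) *be feasible. Then statements* (a)–(c) *of the Corollary hold with $m\le Cr\sigma$ and*

$$d\le Cr\bigl((k+1)^r+ra+\log\kappa\bigr).$$

*In particular, an $\varepsilon$-solution satisfying* (12) *exactly can be found with at most $C(r,k,a,\kappa)\,\varepsilon^{-d/2}\log(1/\varepsilon)$ calls.*

*Proof.* Lemma 3 gives decomposability. Lemma 4 with $\omega=1/2$ gives $m\le Cr\sigma$. Apply Lemma 4 again with $\omega=1/(16\pi m\kappa)$, and use $\log m\le C\sigma$. $\square$

NOTES. (1) Slater's condition is not required. For one input, the bound reads $d\le C(k+a+\log\kappa)$.

(2) The subspace does not depend on $U$, $f$, $x^0$, $Z$ or the particular map $\Lambda$. Lemma 4 proves its existence. We do not claim an efficient way to compute it.

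EXAMPLE 2. Time invariance cannot be omitted. Add the single constraint $\xi(1)=0$ to system (9), and take $g_0=|x|^2$. Its maximum is attained on the torus for every $d$, and the functions (10) satisfy (H) with $\kappa=3$. As in the Note to Theorem 4, estimate (11) gives a lower bound exponential in $\varepsilon^{-1/4}$.

## 5. A Nonlinear Optimal Control Problem

We now turn to

$$g(x(1))\to\max,\qquad \dot x=F(x,t)+Bf(u(t),t),\qquad x(0)=x^0, \tag{14}$$

without terminal constraints. Here $g$ satisfies (H), and $B$ is constant with $B^*B=I_r$. The set $U$ and the function $f$ are as in Section 3, and we assume in addition that the sets $f(U,t)$ are convex.

The function $F$ is measurable in $t$ and continuously differentiable in $x$. We assume that $F(0,\cdot)$ is bounded and that

$$\|F_x(x,t)\|\le a,\qquad \|F_x(x,t)-F_x(x',t)\|\le b|x-x'|.$$

Under these assumptions an optimal control $w$ exists. Let $x^*$ be its trajectory, and let

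$$\dot\psi=-F_x(x^*,t)^*\psi,\qquad \psi(1)=g'(x^*(1)).$$

Let $P$ be a known bound for $|\psi(t)|$. For instance, one may take $e^a$ times a bound for $|g'|$ on the reachable set.

We assume that for some $\nu$ with $0\le\nu\le\frac12\mu e^{-2a}$, for all $x$ and almost all $t$,

$$\bigl\langle\psi,\,F(x,t)-F(x^*,t)-F_x(x^*,t)(x-x^*)\bigr\rangle\ge-\frac\nu2|x-x^*|^2. \tag{H.1}$$

If the Hamiltonian $\langle\psi(t),F(\cdot,t)\rangle$ is convex, (H.1) holds with $\nu=0$, whatever the horizon. In general the inequality holds with $\nu=bP$, so it is enough that $2bPe^{2a}\le\mu$. Rescaling a horizon of length $\tau$ to $[0,1]$ multiplies $a$ and $b$ by $\tau$. Thus the assumption is satisfied on all sufficiently short horizons.

**THEOREM 6.** *Under the assumptions of this section, including* (H.1), *put $R=3\sup|f|$ and $\bar\kappa=(L+bP)/\mu$. There is an integer $d\le C(r,a)\bar\kappa^2$ such that a control with value within $\varepsilon\mu R^2$ of the global maximum in* (14) *can be found in at most*

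$$C(r,a,\bar\kappa)\,\varepsilon^{-d/2}\log(1/\varepsilon)$$

*steps. Each step consists of a bounded number of integrations of state and adjoint equations, evaluations of $g$ and $g'$, and one pointwise maximization of the Hamiltonian.*

*Proof.* (1) *Reformulation.* Let $X=L^2(T;R^r)\times R^r$. For $y=(V,v)\in X$, solve

$$\dot\xi_y=F(\xi_y+BV(t),t),\qquad \xi_y(0)=x^0,$$

and put $x_y=\xi_y+BV$ and $J(y)=g(\xi_y(1)+Bv)$.

Let $D$ consist of the pairs $(V,V(1))$ with $V(t)=\int_0^tf(u(s),s)\,ds$ for an admissible $u$. By convexity of the sets $f(U,t)$ and Filippov's selection lemma, $D$ is compact. Its diameter is at most $R$. Problem (14) is the maximization of $J$ on $D$. Let $z\in D$ correspond to $w$.

Let $\psi_y$ solve $\dot\psi_y=-F_x(x_y,t)^*\psi_y$ with $\psi_y(1)=g'(\xi_y(1)+Bv)$. The Gâteaux derivative of $J$ is

$$J'(y)=\bigl(-B^*\dot\psi_y,\ B^*\psi_y(1)\bigr).$$

Integration by parts shows that its scalar product with the point of $D$ generated by $u$ equals $\int_T\langle\psi_y,Bf(u,t)\rangle\,dt$. The linearized problem is therefore solved by the pointwise maximum condition.

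Gronwall's inequality gives $\sup|\xi_y-\xi_z|\le ae^a|y-z|$, and hence $\|x_y-x_z\|_{L^2}\le C(a)|y-z|$. Next,

$$\frac d{dt}(\psi_y-\psi)=-F_x(x_y,t)^*(\psi_y-\psi)-\bigl[F_x(x_y,t)-F_x(x^*,t)\bigr]^*\psi.$$

A second application of Gronwall's inequality gives

$$|J'(y)-J'(z)|\le L_1|y-z|\quad\forall y\in X,\qquad L_1=C(a)(L+bP). \tag{15}$$

(2) *Growth.* For an admissible control $u$, put $\delta(t)=f(u(t),t)-f(w(t),t)$, and let $\Delta$ be the difference between its trajectory and $x^*$. The gap in (G) is

$$\Gamma(u)=-\int_T\langle\psi,B\delta\rangle\,dt.$$

By Pontryagin's principle, $-\langle\psi,B\delta\rangle\ge0$ almost everywhere.

Differentiating $\langle\psi,\Delta\rangle$ and using (H.1), we get

$$\langle\psi(1),\Delta(1)\rangle\ge-\Gamma(u)-\frac\nu2\int_T|\Delta|^2dt.$$

Optimality and (H) give $\langle\psi(1),\Delta(1)\rangle\le-\frac\mu2|\Delta(1)|^2$. Thus every admissible control satisfies

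$$\Gamma(u)\ge\frac\mu2|\Delta(1)|^2-\frac\nu2\int_T|\Delta|^2dt. \tag{16}$$

Divide $T$ into intervals of length $h=1/\lceil32r^2e^{2a}\rceil$. Fix $u$ and one such interval $I=[t',t'+h]$, and put $n_I=\int_I|\delta|\,dt$. Selecting a coordinate of $\delta$ and a sign, we find $E\subset I$ with $|\int_E\delta\,dt|\ge n_I/(2r)$.

Let $u_E$ equal $u$ on $E$ and $w$ elsewhere, and let $\Delta_E$ be the corresponding increment of the trajectory. It vanishes before $t'$. By Gronwall's inequality,

$$|\Delta_E(t)|\le e^an_I\quad(t\in I),\qquad |\Delta_E(t)|\le e^a|\Delta_E(1)|\quad(t\ge t'+h).$$

Since $ahe^a\le1/(4r)$, we obtain

$$e^a|\Delta_E(1)|\ge|\Delta_E(t'+h)|\ge\frac{n_I}{2r}-ahe^an_I\ge\frac{n_I}{4r}.$$

Apply (16) to $u_E$ and use $\nu e^{2a}\le\mu/2$. This gives

$$-\int_I\langle\psi,B\delta\rangle\,dt\ge\Gamma(u_E)\ge\frac\mu4\left(\frac{e^{-2a}}{16r^2}-h\right)n_I^2\ge\frac{\mu h}4n_I^2.$$

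Summing over the intervals and applying the Cauchy–Schwarz inequality, we find

$$\Gamma(u)\ge\frac{\mu h^2}4\|\delta\|_{L^1}^2. \tag{17}$$

(3) *Reduction.* Let $K$ be the closed convex hull of the vectors $(1_{[t,1]}v,\,v)$ with $t\in T$ and $|v|\le1/2$. If $x\in D$ corresponds to $u$, then

$$x-z=\int_T\bigl(1_{[t,1]}\delta(t),\,\delta(t)\bigr)\,dt.$$

Hence $\|x-z\|_K\le2\|\delta\|_{L^1}$, and (17) gives (G) with $\gamma=\mu h^2/16$.

Let $W$ consist of the pairs $(V,v)$ in which $V$ is constant on each of $l$ equal subintervals. Then $d=r(l+1)$ and $\omega(W)\le1/(2\sqrt l)$. Take $l=\lceil(L_1/\gamma)^2\rceil$.

By (15), Theorem 1 applies to $J$, with $L_1$ in place of $L$. The ratio $M/\mu$ depends only on $r$, $a$ and $\bar\kappa$. Running (3) on the net, as in part (b) of the Corollary, proves the theorem. $\square$

EXAMPLE 3. Consider

$$|x(\tau)-\bar x|^2\to\max,\qquad \dot x=Ax+(\sin x_1,\dots,\sin x_n)+Bu,\qquad x(0)=0,$$

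where $\|A\|\le1$, $B^*B=I_r$, $|u|\le1$ and $|\bar x|\le1$. After rescaling time, we may take $\mu=2$, $a=2\tau$, $b=\tau$ and $P=2e^{2\tau}(1+\tau e^{2\tau})$.

The condition $2bPe^{2a}\le\mu$ holds for $\tau\le1/8$. On such horizons, Theorem 6 finds the global maximum to accuracy $\varepsilon$ in a number of steps bounded by one polynomial in $1/\varepsilon$, the same for every $n$.
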